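# Supervised Nyström Method with Fewer Landmark Points Than the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** The cost of a Nyström predictor is governed by its number of landmark points. Standard guarantees require about $N$ of them, where $N$ is the effective dimension. We determine how much is saved when the landmark points may depend on the labels and, like cluster centers, may lie outside the data set. For the polynomial kernel of degree $p\ge2$, we prove that $O(p^3N^{1-1/p})$ landmark points suffice for every distribution, dimension and accuracy. The exponent is optimal, and neither freedom improves on order $N$ by itself in the worst case. For fixed $p$, one ridge regression finds such landmark points and retains the usual risk bound of the full kernel machine. For the Gaussian kernel on bounded data, we determine the worst-case number up to logarithmic factors. At squared error $\lambda=e^{-L}$, it falls from order $1/\lambda$ to $\lambda^{-1}\exp(-(\sqrt2+o(1))\sqrt{L\log L})$.

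**Index Terms—** Effective dimension, kernel ridge regression, landmark points, Nyström method, reduced set method, tensor rank.

## I. Introduction

Kernel machines predict with expansions of the form

$$g(x)=\sum_{j=1}^m a_j\,k(x,z_j).\tag{1}$$

Exact training generally uses one term per sample, which is too expensive for large problems. The Nyström method [2] keeps only a few landmark points $z_j$. In $d$ dimensions, storing or evaluating (1) costs $O(md)$, so it is important to know how small $m$ can be.

Zhang and Kwok [1] bounded the Nyström error by a quantization error. This led them to use $k$-means centers, which are usually not samples, as landmark points. One direction left open in [1] is to let the labels influence this choice. Free, label-dependent landmark points have long been optimized numerically [7], [8]. To our knowledge, it has not been known how many they save on general data.

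Let $\mu$ be a distribution on $\mathbb R^d$ with $\int k(x,x)\,d\mu<\infty$, such as the empirical distribution of a data set. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $K$ be its integral operator on $L^2(\mu)$. The effective dimension at level $\lambda>0$ is

$$N(\lambda)=\operatorname{tr}K(K+\lambda I)^{-1}.$$

Define $m(\lambda)$ as the least $m$ such that every $f$ with $\|f\|_{\mathcal H}\le1$ has an expansion (1) with

$$\|f-g\|_{L^2(\mu)}^2\le\lambda.\tag{2}$$

The points $z_j\in\mathbb R^d$ may depend on $f$, which represents the labels or a trained predictor.

For landmark points fixed before $f$ is seen, about $N(\lambda)$ suffice [4]–[6]. At least as many are needed as $K$ has eigenvalues above $\lambda$. Our main finding is that, for the polynomial kernel of degree $p\ge2$ and **every** distribution,

$$m(\lambda)\le Cp^3\,N(\lambda)^{1-1/p},\tag{3}$$

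where $C$ is an absolute constant. No isotropy, general position or spectral decay is assumed, and the exponent cannot be improved. For the cubic kernel used in [1], for example, the standard risk $O(n^{-1/2})$ from $n$ samples is attained with $O(n^{1/3})$ landmark points in place of about $n^{1/2}$.

The analysis also applies to the Gaussian kernel. Table I summarizes the resulting worst-case counts.

**TABLE I.** Landmark points needed for (2), over all distributions in a ball of fixed radius and arbitrary dimension. Here $L=\log(1/\lambda)$.

| Landmark points | Polynomial kernel, fixed $p$ | Gaussian kernel |
|---|---|---|
| Anywhere, without labels | $\Omega(\lambda^{-1})$ | $\Omega(\lambda^{-1})$ |
| In the data set, with labels | $\Omega(\lambda^{-1})$ | $\Omega(\lambda^{-1})$ |
| Anywhere, with labels | $\Theta(\lambda^{-1+1/p})$ | $\lambda^{-1}e^{-(\sqrt2+o(1))\sqrt{L\log L}}$ |

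Section II reviews related works. Section III proves the upper bounds and gives the learning procedure. Section IV proves the lower bounds, and Section V concludes.

## II. Related Works

### A. Landmark Points Chosen Without Labels

Uniform sampling [2], clustering [1], [3] and ridge leverage score sampling [4]–[6] produce one linear space for all targets. Leverage score sampling achieves (2) with $N(\lambda)$ points, up to a logarithmic factor, and preserves the statistical rates of kernel ridge regression.

### B. Landmark Points Chosen With Labels

Labels are used to select samples in [9], [10]. The reduced set method [7] and pseudo-input Gaussian processes [8] move the landmark points freely, generally by nonconvex optimization. Burges [7] observed that $d$ points represent any predictor exactly for the homogeneous quadratic kernel.

### C. Tensor Rank and Narrow Networks

For polynomial kernels, (1) is a low-rank symmetric tensor. The Alexander–Hirschowitz theorem [11] says that, apart from known exceptions, a generic complex tensor needs a factor of $d$ fewer terms than the dimension of its space. The Barvinok–Pataki bound [12], [13] gives a solution of rank $O(\sqrt N)$ to a feasible semidefinite system with $N$ equations. Our Proposition 3 is an analogue for tensors of every order, without a positivity constraint, in which the effective dimension replaces the number of equations.

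Linearized neural networks are known to save a factor of $d$ on isotropic or well-spread data [14], [15]. Our use of derivative features follows that idea, and Proposition 6 adapts Daniely's argument [14]. The bound (3) requires a different argument, because general data need not be well spread.

Several other ingredients have precedents. An exact low-dimensional part is combined with a sampled remainder in Hutch++ [16], and complex random features are studied in [17]. Our lower bound uses the sign-counting method of Warren [18], as applied to ridge functions by Maiorov [19].

## III. Supervised Nyström Method

Section III-A shows that a few landmark points can represent any member of a $d$-dimensional function space. Sections III-B and III-C bound the error of sums of such spaces, first by a trace and then by the effective dimension. Section III-D applies these bounds to kernels, and Section III-E gives the algorithm.

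Constants $C$ may change from line to line. They are absolute unless a dependence is indicated.

### A. Observation

Write $x\cdot y=\sum_l x_ly_l$, also for complex vectors. A prime denotes the transpose and a star the adjoint. All complex Gaussian vectors are centered and circular, and *standard* means that the covariance is $I$.

Let $V_p$ be the space of complex homogeneous polynomials of degree $p$ on $\mathbb C^d$. Give it the Fock inner product $\langle f,g\rangle=\mathbb E f(\xi)\overline{g(\xi)}$, with $\xi$ standard [20]. Its reproducing kernel is $\kappa_y(x)=(\bar y\cdot x)^p/p!$.

We use three standard facts. First, $\partial_l$ is adjoint to multiplication by $x_l$, so $\mathbb E|\nabla f(\xi)|^2=p\|f\|^2$. Second, for a complex Gaussian $\eta$ with covariance $G$, Wick's formula gives

$$\mathbb E\big[h(\eta)(\bar\eta\cdot x)^q\big]/q!=h(Gx),\qquad h\in V_q.\tag{4}$$

Third, since symmetrization of tensors is an orthogonal projection,

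$$\|gh\|^2\le\binom{a+b}{a}\|g\|^2\|h\|^2,\qquad g\in V_a,\ h\in V_b.\tag{5}$$

Multiplying $k$ and $\lambda$ by the same constant changes neither $m$ nor $N$. We therefore normalize the polynomial kernel as $(x\cdot y+\gamma)^p/p!$, with $\gamma\ge0$. If $\gamma>0$, we append the coordinate $\sqrt\gamma$ to each input. Then $\mathcal H$ is the space of real members of $V_p$.

We scale the Gaussian kernel to $\exp(-|x-y|^2/2)$. Its space $\mathcal H$ consists of the functions

$$f(x)=e^{-|x|^2/2}\sum_{p\ge0}f_p(x),\qquad \|f\|_{\mathcal H}^2=\sum_p\|f_p\|^2,\tag{6}$$

with real $f_p\in V_p$.

**Definition 1:** For $\eta\in\mathbb C^d$, the *tangent space* at $\eta$ is the range of the map $A_\eta:\mathbb C^d\to V_p$ given by

$$(A_\eta u)(x)=(u\cdot x)\,\frac{(\bar\eta\cdot x)^{p-1}}{(p-1)!}.$$

Its adjoint is $A_\eta^*f=\nabla f(\eta)$.

**Proposition 1:** For the polynomial kernel, $\operatorname{Re}A_\eta u$ is a limit in $\mathcal H$ of expansions with $2p$ real landmark points. For the Gaussian kernel, $e^{-|x|^2/2}\operatorname{Re}A_\eta u$ is such a limit with $4p$ real landmark points.

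*Proof:* Write $w=\bar\eta\cdot x=a\cdot x+i\,b\cdot x$ with $a,b$ real. By the Vandermonde determinant, $w^{p-1}$ is a complex combination of the powers $\ell_j^{p-1}$, where $\ell_j=(a+jb)\cdot x$ and $1\le j\le p$. Thus $\operatorname{Re}A_\eta u=\sum_j(v_j\cdot x)\ell_j^{p-1}$ with real $v_j$. Each term is the limit of

$$\frac{(\ell_j+h\,v_j\cdot x)^p-\ell_j^p}{ph}\qquad(h\to0).$$

Every $p$th power of a real linear form is a multiple of some $k(\cdot,z)$, or a limit of such multiples.

For the Gaussian kernel, take $\theta_j=2\pi j/(2p-1)$ and $\ell_j=\operatorname{Re}(e^{i\theta_j}w)$. Expanding the exponential gives

$$\frac1{2p-1}\sum_{j=1}^{2p-1}e^{-i(p-1)\theta_j}e^{h\ell_j}=\frac{(hw/2)^{p-1}}{(p-1)!}+O(h^p).$$

The remainder estimate holds in the Fock norm, also after multiplication by $u\cdot x$. Hence $\operatorname{Re}A_\eta u$ is a limit of sums of $2p-1$ terms $(v\cdot x)e^{z\cdot x}$ with $v,z$ real. Each term is a limit of combinations of two exponentials, and $e^{-|x|^2/2}e^{z\cdot x}$ is a multiple of $k(x,z)$. ∎

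Thus the labels can choose all $d$ entries of $u$ at the price of $O(p)$ landmark points. It remains to show that few tangent spaces are enough.

### B. Approximation Error in Terms of the Trace

We identify a positive semidefinite operator $Q$ on $V_p$ with its form $Q(f)=\langle Qf,f\rangle$. A linear map into $V_p$ has *size* at most $\nu$ if its range lies in a sum of $\nu$ tangent spaces. Its domain is always a finite-dimensional Hilbert space of coefficients.

**Proposition 2:** Let $p\ge2$, $t\ge1$ and $Q\succeq0$. There are a random linear map $B$ of expected size at most $421p^2t^{1-1/p}$, and a sign change $S$ of its coefficients, such that

$$\mathbb E BB^*\preceq5pI,\qquad \mathbb E\,Q(f-BSB^*f)\le\frac{\operatorname{tr}Q}{t}\|f\|^2\quad\text{for all }f\in V_p.\tag{7}$$

There is also an *oblivious* version, whose law does not depend on $Q$, with the size bound multiplied by $4^p$.

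*Proof:* Write $Q(f)=\sum_i|\langle f,F_i\rangle|^2$, so that $\sum_i\|F_i\|^2=\operatorname{tr}Q$. Define

$$H_f(\zeta)=|\nabla f(\zeta)|^2+p|f(\zeta)|^2,\qquad H_Q=\sum_iH_{F_i},\qquad w=\frac{H_Q}{2p\operatorname{tr}Q},$$

with $w=1$ if $Q=0$. For standard $\zeta$, we have $w(\zeta)>0$ almost surely, and

$$\mathbb E w=1,\qquad \mathbb E[H_fH_Q/w]=4p^2\|f\|^2\operatorname{tr}Q.\tag{8}$$

Set $D=\lfloor t^{1/p}\rfloor$ and $M=420p^2t^{1-1/p}$. Assume first that $D\ge p^2$.

*1) An exact decomposition.* Let $\Omega$ have columns $\omega_1/\sqrt D,\dots,\omega_D/\sqrt D$, where the $\omega_i\in\mathbb C^d$ are independent and standard. Put $\Pi=\Omega\Omega^*$.

Independently, draw $\theta=(s,z,\xi)$ with independent components, where $s$ is uniform on $[0,1]$ and $z\in\mathbb C^D$, $\xi\in\mathbb C^d$ are standard. Set

$$\eta=\sqrt{1-s}\,\Omega z+\sqrt s\,\xi,\qquad r^2=(1-s)\frac{|z|^2}D+s,\qquad \zeta=\eta/r.$$

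Given $(s,z)$, the vector $\zeta$ is standard, so it is independent of $r$. Given $(\Omega,s)$, the vector $\eta$ is Gaussian with covariance $G_s=(1-s)\Pi+sI$. Integrating the derivative of $f(G_sx)$ in $s$ and applying (4) to $\nabla f$ gives

$$f=f\circ\Pi+\mathbb E_\theta X_\theta,\qquad X_\theta=A_\eta(I-\bar\Omega\Omega')\nabla f(\eta).\tag{9}$$

*2) The map $B$.* Given $\Omega$, draw points $\theta_j$ from a Poisson process whose intensity is $Mw(\zeta)$ times the law of $\theta$. The expected number of points is $M$. Write $w_j=w(\zeta_j)$, and define

$$B\big(h,(u_j),(v_j)\big)=h\circ\Omega^*+\sum_j(Mw_j)^{-1/2}A_{\eta_j}(u_j+\bar\Omega v_j).$$

Here $u_j\in\mathbb C^d$, $v_j\in\mathbb C^D$, and $h$ is a form of degree $p$ in $D$ variables with the Fock norm.

The forms of degree $p-1$ in $D$ variables have a basis of at most $D^{p-1}$ powers of linear forms. All the functions $h\circ\Omega^*$ therefore lie in a sum of $D^{p-1}\le t^{1-1/p}$ tangent spaces. This proves the size bound.

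The components of $B^*f$ are

$$f\circ\Omega,\qquad (Mw_j)^{-1/2}\nabla f(\eta_j),\qquad (Mw_j)^{-1/2}\Omega'\nabla f(\eta_j).\tag{10}$$

Let $S$ negate the $v_j$. Then $BSB^*f=f\circ\Pi+\sum_jX_{\theta_j}/(Mw_j)$. By (9) and the mean and variance formulas for Poisson sums,

$$\mathbb E\,Q(f-BSB^*f)=M^{-1}\,\mathbb E[Q(X_\theta)/w].\tag{11}$$

*3) The variance.* Fix $F\in V_p$, and put $a=\nabla f(\zeta)$ and $b=\nabla F(\zeta)$. Then

$$\langle X_\theta,F\rangle=\frac{r^{2p-2}}D\sum_{i=1}^DY_i,\qquad Y_i=b^*a-\overline{(\omega_i\cdot b)}\,(\omega_i\cdot a).$$

Condition on $(s,z)$. Multiplying $\Omega$ on the right by a unitary matrix preserves its law and $\Pi$, so we may take $z$ along the first axis. Then $\omega_2,\dots,\omega_D$ are independent of $(\zeta,\omega_1)$. Given that pair, $Y_2,\dots,Y_D$ are independent with mean zero and variance $|a|^2|b|^2$.

Moreover, $\omega_1=\alpha\zeta+\beta\tilde\zeta$, where $\alpha^2+\beta^2=1$ and $\tilde\zeta$ is an independent standard vector. Euler's identity $\zeta\cdot a=pf(\zeta)$ gives

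$$\mathbb E\big[|\omega_1\cdot a|^4\mid\zeta\big]\le2\big(p^2|f(\zeta)|^2+|a|^2\big)^2\le2p^2H_f^2.$$

The corresponding bound holds for $b$. By the Cauchy–Schwarz inequality, $\mathbb E[|Y_1|^2\mid\zeta]\le6p^2H_fH_F$. Since $D\ge p^2$,

$$\mathbb E\big[|\langle X_\theta,F\rangle|^2\mid s,z,\zeta\big]\le\frac{7r^{4p-4}}D\,H_f(\zeta)H_F(\zeta).\tag{12}$$

For integers $q\ge1$, convexity gives

$$\mathbb E r^{2q}\le\mathbb E(|z|^2/D)^q=\prod_{i=0}^{q-1}(1+i/D)\le e^{q^2/(2D)}.\tag{13}$$

Sum (12) over the $F_i$, and use (8), (11) and (13). The error is at most

$$\frac{28e^2p^2}{DM}\,\|f\|^2\operatorname{tr}Q.$$

As $D\ge t^{1/p}/2$ and $28e^2<210$, the second inequality in (7) follows.

For the first inequality, the same conditioning shows that $|\Omega'a|^2$ has conditional mean at most $|a|^2+p^2|f(\zeta)|^2/D$. Also $\mathbb E\|f\circ\Omega\|^2=\mathbb E(|z|^2/D)^p\|f\|^2$. Thus (10) and (13) yield

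$$\mathbb E\|B^*f\|^2\le e^{1/2}(2p+2)\|f\|^2\le5p\|f\|^2.$$

*4) The remaining cases.* If $D<p^2$, then $M\ge4t$. In place of (9), use

$$f=p^{-1}\,\mathbb E A_\zeta\nabla f(\zeta),\qquad \zeta\text{ standard},\tag{14}$$

which follows from (4) and Euler's identity. Draw the $\zeta_j$ with Poisson intensity $Mw$ times the standard law. Take $S=I$ and $B(u_j)_j=\sum_j(pMw_j)^{-1/2}A_{\zeta_j}u_j$. Then $\mathbb E BB^*=I$. Since $|b^*a|^2\le H_fH_F$, the error is at most $4\|f\|^2\operatorname{tr}Q/M$.

For the oblivious version, take $w=1$. By (5), $\mathbb E[H_fH_Q]\le4^p\,\mathbb E H_f\,\mathbb E H_Q$, so it suffices to multiply $M$ by $4^p$. ∎

Ordinary sampling has squared error of order $1/M$. Here the exact part costs no more than the sampled part, and it divides that error by $D$.

### C. Approximation Error in Terms of the Effective Dimension

Proposition 2 holds for arbitrary forms, including those that do not come from a distribution. We can therefore apply it to a regularized form, and then to successive residual forms.

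**Proposition 3:** Let $p\ge2$, $Q\succeq0$, $\lambda>0$ and $N\ge\operatorname{tr}Q(Q+\lambda I)^{-1}$. There is a random map $B$ of expected size at most $Cp^2N^{1-1/p}$, with $\mathbb E BB^*\preceq Cp^2I$, and an event $\mathcal G$ of probability at least $11/12$, such that

$$\mathbb E\Big[1_{\mathcal G}\min_c\big\{Q(f-Bc)+\lambda\|c\|^2\big\}\Big]\le\frac\lambda4\|f\|^2\quad\text{for all }f\in V_p.\tag{15}$$

If the size bound is multiplied by $4^p$, the law of $B$ can be chosen to depend only on $d$, $p$ and $N$.

*Proof:* Put $\lambda_j=4^j\lambda$ and $b_j=20\cdot2^{-j}N$. Let $J\ge0$ be the first index with $b_J\le1/16$. Starting from $Q_0=Q$, define

$$P_j=Q_j(Q_j+\lambda_jI)^{-1},\qquad Q_{j+1}(f)=\min_c\big\{Q_j(f-B_jc)+\lambda_j\|c\|^2\big\}.$$

For $j<J$, the map $B_j$ is $\sqrt{160p}$ times a fresh map from Proposition 2, applied to $P_j$ with $t=32b_j$.

Set $B(c_0,\dots,c_{J-1})=\sum_j2^{-j}B_jc_j$. The bounds on its size and on $\mathbb E BB^*$ follow by summing geometric series, since $1-1/p\ge1/2$. The minimum in (15) equals $Q_J(f)$.

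Let $R_j=Q_{j+1}(Q_{j+1}+\lambda_jI)^{-1}$. For any form $A\succeq0$,

$$\langle A(A+\lambda I)^{-1}f,f\rangle=\min_h\big\{A(f-h)/\lambda+\|h\|^2\big\}.$$

Exchanging two minimizations therefore gives

$$R_j(f)=\min_c\big\{P_j(f-B_jc)+\|c\|^2\big\}.$$

In particular, $0\preceq R_j\preceq P_j\preceq I$.

Let $\mathcal G_j$ be the event that $\operatorname{tr}P_i\le b_i$ for all $i\le j$. It is determined before $B_j$ is drawn. On this event, the choice $c=SB_j^*f/(160p)$ and (7) bound the conditional mean of each of the two terms by $\|f\|^2/32$. Hence

$$\mathbb E[R_j\mid B_0,\dots,B_{j-1}]\preceq I/16\quad\text{on }\mathcal G_j.\tag{16}$$

We first bound the probability of $\mathcal G=\mathcal G_J$. An eigenvalue $x$ of $R_j$ corresponds to the eigenvalue

$$\frac{x}{x+4(1-x)}\le x^2+\frac x4$$

of $P_{j+1}$, where the inequality uses convexity of the reciprocal. Thus $\operatorname{tr}P_{j+1}\le\operatorname{tr}(P_jR_j)+\operatorname{tr}P_j/4$. By (16) and induction,

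$$\mathbb E[1_{\mathcal G_j}\operatorname{tr}P_{j+1}]\le(5/16)^{j+1}N.$$

The event $\mathcal G_0$ always holds. Markov's inequality gives

$$\Pr(\mathcal G^c)\le\frac1{20}\sum_{j\ge1}(5/8)^j=\frac1{12}.$$

To bound the error, let $f_0=f$ and $f_{j+1}=R_jf_j$. Since $R_j^2\preceq R_j$ and $Q_{j+1}(I-R_j)=\lambda_jR_j$,

$$\|f_{j+1}\|^2\le R_j(f_j),\qquad Q_J(f_j-f_{j+1})\le Q_{j+1}(f_j-f_{j+1})\le\lambda_jR_j(f_j).$$

The vector $f_j$ is determined before $B_j$ is drawn. So (16) gives, by induction,

$$\mathbb E[1_{\mathcal G_j}R_j(f_j)]\le16^{-j-1}\|f\|^2.$$

On $\mathcal G$ we also have $P_J\preceq I/16$, and hence $Q_J\preceq\lambda_JI/15$. Apply Minkowski's inequality to $f=\sum_{j<J}(f_j-f_{j+1})+f_J$. This yields

$$\big(\mathbb E[1_{\mathcal G}Q_J(f)]\big)^{1/2}\le\sqrt\lambda\,\|f\|\Big(\frac14\sum_{j<J}2^{-j}+\frac{2^{-J}}{\sqrt{15}}\Big)\le\frac{\sqrt\lambda}2\|f\|.$$

The last assertion follows by using the oblivious version at every stage. ∎

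By Markov's inequality, each $f$ has a realization of $B$ whose size is at most four times the stated bound and whose error is at most $\lambda\|f\|^2/2$. Indeed, the failure probabilities sum to at most $1/12+1/4+1/2<1$.

### D. Bounds for Polynomial and Gaussian Kernels

We can now prove the main result.

**Proposition 4:** For the polynomial kernel of degree $p\ge2$, every distribution and every $\lambda>0$,

$$m(\lambda)\le Cp^3N(\lambda)^{1-1/p}.$$

*Proof:* The form $Q(f)=\int|f|^2d\mu$ has the same nonzero eigenvalues as $K$. For real $f$ of norm at most one, Proposition 3 gives an approximation with error at most $\lambda/2$ from $Cp^2N(\lambda)^{1-1/p}$ tangent spaces. Taking its real part does not increase the error. Now apply Proposition 1, noting that convergence in $\mathcal H$ implies convergence in $L^2(\mu)$. ∎

For the Gaussian kernel, let $N_p(\lambda)$ be the effective dimension of the component $e^{-(|x|^2+|y|^2)/2}(x\cdot y)^p/p!$. Its operator is dominated by $K$. If $\mu$ is supported in the ball $|x|\le R$, its trace is at most $R^{2p}/p!$. In that case,

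$$N_p(\lambda)\le\min\Big\{N(\lambda),\ \frac{R^{2p}}{p!\,\lambda}\Big\}.\tag{17}$$

**Proposition 5:** For the Gaussian kernel, every distribution and every $\lambda>0$,

$$m(\lambda)\le2+C\sum_{p\ge2}p^5N_p(\lambda)^{1-1/p}.$$

*Proof:* We may assume that the series converges. Expand $f$ as in (6). Degrees zero and one together are a limit of expansions with two landmark points.

For $p\ge2$, apply Proposition 3 to the form $\int e^{-|x|^2}|f_p|^2d\mu$ at level $\lambda/(2p^2)$. The effective dimension at this level is at most $2p^2N_p(\lambda)$. So $Cp^4N_p(\lambda)^{1-1/p}$ tangent spaces give error at most $\lambda\|f_p\|^2/(2p^2)$. Only finitely many degrees use any tangent space.

By the triangle and Cauchy–Schwarz inequalities, the total error is at most $\lambda\sum_{p\ge2}1/(2p^2)<\lambda/2$. Take real parts and apply Proposition 1. ∎

For well-spread data, plain sampling already saves a factor of the dimension, as in [14].

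**Proposition 6:** Let $\mu$ be supported in $|x|\le R$, and let $\Sigma=\int xx'\,d\mu$. For the Gaussian kernel, $m(\lambda)\le2+C_R\|\Sigma\|_2/\lambda$.

*Proof:* By (14), $X=p^{-1}A_\zeta\nabla f_p(\zeta)$ is an unbiased estimate of $f_p$. We have $\int\|x\cdot\nabla f_p\|^2d\mu(x)\le p\|\Sigma\|_2\|f_p\|^2$. Together with (5), this gives

$$\mathbb E\int|X|^2d\mu\le v_p\|f_p\|^2,\qquad v_p=\|\Sigma\|_2\,\frac{(4R^2)^{p-1}}{p!}.$$

If $v_p\le\lambda/(2p^2)$, approximate $f_p$ by zero. Otherwise average $\lceil2p^2v_p/\lambda\rceil$ independent copies of $X$. In either case, the expected error is at most $\lambda\|f_p\|^2/(2p^2)$. Finish as in Proposition 5, using $\sum_pp^3v_p\le C_R\|\Sigma\|_2$. ∎

### E. Sampling Procedure

For the polynomial kernel, the construction gives a learning algorithm. It takes samples $(x_i,y_i)_{i=1}^n$, a level $\lambda$ and a bound $N\ge N(\lambda)$.

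1. Draw the oblivious map $B$ of Proposition 3.
2. Find the minimizer $\hat c$ of $n^{-1}\sum_i\big(y_i-\operatorname{Re}(Bc)(x_i)\big)^2+\lambda\|c\|^2$.
3. Convert $\hat g=\operatorname{Re}B\hat c$ into landmark points by the finite differences in Proposition 1.

Step 2 is ridge regression on the explicit features $\psi(x)=B^*\kappa_x$, regarded as real vectors. For fixed $p$, the number of arithmetic operations is polynomial in $n$, $d$ and $N$.

**Proposition 7:** Fix a polynomial kernel of degree $p\ge2$, a radius $R$ and $\epsilon>0$. Let the samples be i.i.d., with $|x|\le R$, $\mathbb E[y\mid x]=f(x)$ for some $f\in\mathcal H$, and $\operatorname{Var}(y\mid x)\le\sigma^2$. Suppose that $n\ge n_0$ and $\lambda\ge n^{-1+\epsilon}$. With probability at least $3/4$, the function $\hat g$ is a limit of expansions with $C_0N^{1-1/p}$ landmark points, and

$$\|\hat g-f\|_{L^2(\mu)}^2\le C_0\Big(\lambda\|f\|_{\mathcal H}^2+\frac{\sigma^2N}n\Big).\tag{18}$$

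The constants $C_0$ and $n_0$ depend only on $p$, $\gamma$, $R$ and $\epsilon$.

*Proof:* Constants in this proof may depend on these four parameters. Let $\tilde K$ be the integral operator of the features $\psi$, and let $\tilde N$ be its effective dimension at level $\lambda$. Since $\mathbb E BB^*\preceq CI$, we have $\mathbb E\tilde K\preceq CK$. Concavity and monotonicity of the effective dimension give $\mathbb E\tilde N\le CN$.

By (10), the contribution of one stage to $\|\psi(x)\|^2$ is, apart from its geometric weight, bounded by a constant times

$$|\Omega'x|^{2p}+M^{-1}\sum_j\big(|x|^2+|\Omega'x|^2\big)\,|x\cdot\eta_j|^{2p-2}.$$

When $D<p^2$, the terms with $\Omega$ are absent and $\eta_j=\zeta_j$. The number of summands is Poisson with mean $M\ge1$, independently of their values. Hence every moment of $\|\psi(x)\|^2$ is bounded uniformly in $x$, $d$ and $N$.

Put $\tau=n^{\epsilon/2}$ and $E=\{x:\|\psi(x)\|^2\le\tau\}$. Let $\Delta$ be the minimum in (15) for the form $\int|\cdot|^2d\mu$. By Proposition 3 and Markov's inequality, the following hold with probability at least $0.85$ for large $n$. The size of $B$ is at most $CN^{1-1/p}$, and

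$$\Delta\le C\lambda\|f\|^2,\qquad \tilde N\le CN,\qquad \int_{E^c}(1+\|\psi\|^2)\,d\mu\le n^{-2}.\tag{19}$$

Fix such a $B$. With probability at least $1-1/n$, all the inputs lie in $E$. Then $\hat c$ is also the ridge estimator for the bounded features $\phi=\psi1_E$.

Let $\Gamma=\mathbb E\phi\phi'$, and let $\hat\Gamma$ be its empirical version. The population ridge solution $c_\lambda$ satisfies

$$\|f1_E-c_\lambda'\phi\|_{L^2(\mu)}^2+\lambda\|c_\lambda\|^2\le\Delta.$$

The normal equations give $\hat c-c_\lambda=(\hat\Gamma+\lambda I)^{-1}e$, where

$$e=\frac1n\sum_i\phi(x_i)\big(y_i-c_\lambda'\phi(x_i)\big)-\lambda c_\lambda.$$

This vector has mean zero, and

$$\mathbb E\|(\Gamma+\lambda I)^{-1/2}e\|^2\le\frac{\sigma^2\tilde N+\tau\Delta/\lambda}n\le\frac{\sigma^2\tilde N}n+\Delta.$$

The matrix Bernstein inequality with intrinsic dimension [21, Ch. 7] gives $\hat\Gamma+\lambda I\succeq(\Gamma+\lambda I)/2$, except with probability $C(1+\tau/\lambda)e^{-n\lambda/(C\tau)}=o(1)$. On this event,

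$$\|(\Gamma+\lambda I)^{1/2}(\hat c-c_\lambda)\|\le2\|(\Gamma+\lambda I)^{-1/2}e\|.$$

Consequently, with conditional probability at least $0.95$,

$$\int_E(\hat g-f)^2d\mu+\lambda\|\hat c\|^2\le C(\Delta+\sigma^2\tilde N/n).$$

By (19), the error on $E^c$ is at most $Cn^{-2}(\|\hat c\|^2+\|f\|^2)$. Since $n^{-2}\le\lambda$, this proves (18). The landmark count follows from Proposition 1. ∎

The penalty in Step 2 cannot be replaced by the usual one, $\lambda\|g\|_{\mathcal H}^2$. To see this, take $k=(x\cdot y)^2$, let $\mu$ be uniform on the coordinate vectors of $\mathbb R^d$, and let $f=|x|^2/\sqrt d$. If $g=x'Ax$ has rank $m$ and satisfies (2) with $\lambda=1/(4d)$, then $\operatorname{tr}A\ge\sqrt d/2$. Therefore $\|g\|_{\mathcal H}^2=\|A\|_F^2\ge d/(4m)$, and short accurate expansions must have large norm.

## IV. Lower Bounds

### A. Data on a Cube

Let $\mu_{d,r}$ be the law of $x=r\sigma/\sqrt d$, with $\sigma$ uniform on $\{-1,1\}^d$. For the polynomial kernel, put $q=p$ and $\rho=(r^2/d)^q$. For the Gaussian kernel, take any $q\ge1$ and put $\rho=e^{-r^2}(r^2/d)^q$.

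**Proposition 8:** Let $d\ge q$, $T=\binom dq$ and $\lambda\le\rho/4$. For $\mu_{d,r}$,

$$m(\lambda)\ge\frac{T}{Cd\log(2q)}.$$

If the landmark points may not depend on $f$, at least $3T/4$ are needed.

*Proof:* For signs $\delta_U$ indexed by the $q$-element subsets $U$ of the coordinates, let

$$f_\delta(x)=T^{-1/2}\sum_U\delta_U\prod_{l\in U}x_l.$$

In the Gaussian case, multiply this by $e^{-|x|^2/2}$. Then $\|f_\delta\|_{\mathcal H}=1$. Its coefficients on the orthonormal functions $\prod_{l\in U}\sigma_l$ are $\delta_U\sqrt{\rho/T}$. The mean squared distance of $f_\delta$ from a fixed $m$-dimensional space is thus at least $\rho(1-m/T)$. This proves the second assertion.

For either kernel, the corresponding coefficients of an expansion (1) have the form

$$\sum_{j=1}^m\alpha_j\prod_{l\in U}t_{jl}.$$

For the polynomial kernel, this follows by expanding the power. For the Gaussian kernel, $k(x,z)$ is proportional on the cube to $\prod_l(1+\sigma_l\tanh(rz_l/\sqrt d))$.

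These are $T$ polynomials of degree $q+1$ in $v=m(d+1)$ variables. If $v\ge T$, there is nothing to prove. Otherwise, Warren's theorem, in the form that allows zero signs [18], [22], bounds their number of sign patterns by $(8e(q+1)T/v)^v$.

An expansion satisfying (2) has the sign $\delta_U$ in at least $3T/4$ positions. By Hoeffding's inequality, one pattern serves at most a fraction $e^{-T/8}$ of the vectors $\delta$. Hence

$$T/v\le8\log\big(8e(q+1)T/v\big),$$

which implies $T/v\le C\log(2q)$. ∎

For example, take the Gaussian kernel with $r$ and $q$ fixed and $\lambda=\rho/4$. Since $\|\Sigma\|_2=r^2/d$, Propositions 6 and 8 give $m(\lambda)=\Theta(d^{q-1})$. Without labels, $\Omega(d^q)$ points are needed.

### B. Sharpness of the Upper Bounds

For $R>0$ and $1\le N\le\infty$, define

$$\Psi=\max_{p\ge1}\ \min\Big\{N,\ \frac{R^{2p}}{p!\,\lambda}\Big\}^{1-1/p}.$$

**Proposition 9:**

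(a) For the polynomial kernel, let $\lambda>0$ and $2p^{2p}/p!\le N<\infty$. Some distribution has $N(\lambda)\le N$ and

$$m(\lambda)\ge\frac{N^{1-1/p}}{Cp\log(2p)}.$$

(b) For the Gaussian kernel, let $L=\log(1/\lambda)\ge1$. Let $m^*$ be the largest value of $m(\lambda)$ over all dimensions and all distributions in $|x|\le R$ with $N(\lambda)\le N$. Then

$$\frac{\Psi}{C_RL^3}\le m^*\le C_RL^6\,\Psi.$$

In particular, for $N=\infty$, fixed $R$ and $\lambda\to0$,

$$m^*=\lambda^{-1}\exp\big(-(\sqrt2+o(1))\sqrt{L\log L}\big).\tag{20}$$

*Proof:* Given $u\ge q^{2q}/q!$, choose $d=\lfloor(q!\,u)^{1/q}\rfloor$. Then $q^2\le d\le qu^{1/q}$ and $d^q/q!\le u$. Also,

$$\sum_{i\le q}\binom di\le2u,\qquad \binom dq\ge u\Big(1-\frac q{d+1}\Big)^q\ge\frac u4.$$

Whenever $\rho=4\lambda$, Proposition 8 gives

$$m(\lambda)\ge\frac{u^{1-1/q}}{Cq\log(2q)}.\tag{21}$$

For (a), take $q=p$ and $u=N/2$, and choose $r$ so that $\rho=4\lambda$. The operator $K$ has rank at most $2u=N$, so $N(\lambda)\le N$.

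For the upper bound in (b), combine Proposition 5 with (17). The terms with $p\le C_RL$ sum to at most $C_RL^6\Psi$. For larger $p$, we have $R^{2p}/(p!\lambda)\le4^{-p}$, and the remaining sum is bounded. Note that $\Psi\ge1$.

For the lower bound, let $p$ attain $\Psi$, and put

$$u_0=\min\Big\{N,\frac{R^{2p}}{p!\lambda}\Big\},\qquad u=\frac{e^{-2R^2}u_0}6.$$

If $u<1$, then $\Psi\le C_R$ and a point mass suffices. Otherwise, let $q$ be the largest integer in $[1,p]$ with $q^{2q}/q!\le u$, and choose $d$ as above.

Since $R^{2p}/p!\le e^{R^2}R^{2q}/q!$, the value of $\rho$ at $r=R$ is at least $6\lambda$. By continuity, some $r\le R$ has $\rho=4\lambda$.

On this cube, the kernel components of degree at most $q$ together have rank at most $2u$. The others have total trace at most $r^{2q}/q!$. Therefore

$$N(\lambda)\le2u+\frac{r^{2q}}{q!\lambda}\le2u+4e^{R^2}u\le N.$$

We have $q\le CL$, because $q^q\le u\le1/\lambda$. If $q=p$, the lower bound follows from (21). If $q<p$, maximality gives $u\le(e(q+1))^{q+1}$, so $u^{1/q}\le Cq$. Then (21) is at least $u/(CL^3)\ge\Psi/(C_RL^3)$.

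Finally, when $N=\infty$, the logarithm of the $p$th term in $\Psi$ is

$$L-L/p-p\log p+O_R(p).$$

Its maximum occurs at $p\sim\sqrt{2L/\log L}$ and equals $L-(\sqrt2+o(1))\sqrt{L\log L}$. This proves (20). ∎

For a fixed polynomial kernel on a fixed ball, $N(\lambda)=O(1/\lambda)$. Proposition 4, together with Proposition 8 at $r=R$ and $d$ of order $\lambda^{-1/p}$, gives the other entry in the last row of Table I. The first row follows from the second assertion of Proposition 8.

### C. Landmark Points Restricted to the Data

Let $\mu$ be uniform on the coordinate vectors of $\mathbb R^d$ scaled by $R$, with $d$ divisible by four. For either kernel, an expansion on data points is constant on all the data points that it does not use.

Take $f=(d\,q!)^{-1/2}\sum_l\delta_lx_l^q$, with equally many signs $\delta_l$ of each kind. Use $q=p$ for the polynomial kernel. For the Gaussian kernel, use $q=1$ and multiply by $e^{-|x|^2/2}$. Then $f$ has norm one and takes values $\pm a$ on the data, with $a^2$ of order $1/d$.

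If $m\le d/4$, at least $d/4$ unused points have each sign. The error is then at least $a^2/2$. At $\lambda=a^2/4$, more than $d/4\ge N(\lambda)/4$ data points are therefore needed, even when the labels are known. This gives the second row of Table I.

## V. Conclusion

Landmark points that use the labels and leave the data set can be far fewer than the effective dimension $N$. For polynomial kernels of fixed degree $p$, the optimal worst-case number is $\Theta(N^{1-1/p})$, and ridge regression attains it with the usual risk bound. For the Gaussian kernel on bounded data, the worst-case saving exceeds every power of $\log(1/\lambda)$ but is smaller than every power of $1/\lambda$. On well-spread data it can reach the order of the input dimension.

These results concern one prediction function at a time and do not reduce the rank needed to approximate the whole kernel matrix. We have not optimized the constants or tested the method numerically. The construction also uses nearly coincident landmark points with large coefficients, especially for the Gaussian kernel. Whether the same counts can be reached with well-conditioned expansions remains open, as does the corresponding question for nonsmooth kernels.

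## References

[1] K. Zhang and J. T. Kwok, "Clustered Nyström method for large scale manifold learning and dimension reduction," *IEEE Trans. Neural Netw.*, vol. 21, no. 10, 2010.

[2] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Proc. NIPS*, 2001.

[3] D. Oglic and T. Gärtner, "Nyström method with kernel k-means++ samples as landmarks," in *Proc. ICML*, 2017.

[4] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Proc. NIPS*, 2015.

[5] A. Rudi, R. Camoriano, and L. Rosasco, "Less is more: Nyström computational regularization," in *Proc. NIPS*, 2015.

[6] C. Musco and C. Musco, "Recursive sampling for the Nyström method," in *Proc. NIPS*, 2017.

[7] C. J. C. Burges, "Simplified support vector decision rules," in *Proc. ICML*, 1996.

[8] E. Snelson and Z. Ghahramani, "Sparse Gaussian processes using pseudo-inputs," in *Proc. NIPS*, 2006.

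[9] F. R. Bach and M. I. Jordan, "Predictive low-rank decomposition for kernel methods," in *Proc. ICML*, 2005.

[10] A. Cotter, S. Shalev-Shwartz, and N. Srebro, "Learning optimally sparse support vector machines," in *Proc. ICML*, 2013.

[11] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.*, vol. 4, 1995.

[12] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[13] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[14] A. Daniely, "Neural networks learning and memorization with (almost) no over-parameterization," in *Proc. NeurIPS*, 2020.

[15] A. Montanari and Y. Zhong, "The interpolation phase transition in neural networks: Memorization and generalization under lazy training," *Ann. Statist.*, vol. 50, 2022.

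[16] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," in *Proc. SOSA*, 2021.

[17] J. Wacker, M. Kanagawa, and M. Filippone, "Improved random features for dot product kernels," *J. Mach. Learn. Res.*, vol. 25, 2024.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[19] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, vol. 99, 1999.

[20] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[21] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[22] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.
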